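# Improving Bridge estimators without an adversary: sharp limits for minibatch losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-GAN-Bridge estimator of Xing (2021) picks, from a given set of transformations, the one that minimizes the first order relative mean square error (RMSE) of the optimal Bridge estimator. It solves a min-max problem whose adversary is a scalar guess of the unknown ratio of normalizing constants. We determine which parts of this construction are needed, for i.i.d. samples and population objectives.

The adversary is not needed. We give an objective of the same cost that is maximized jointly over the transformation and the scalar, and that selects exactly the optimal transformation.

Removing the scalar has a price. Consider any loss computed from $m$ draws of each density and the unnormalized densities at these draws. Suppose the best candidate has first order RMSE $4v/n$ with $n$ equally allocated samples, and take the worst case over candidate sets and over the unknown ratio. Then either the error of the candidate that minimizes the expected loss is unbounded for some $v$, or it is at least of order $(v+v^2/m^2)/n$ for every $v$. An explicit loss attains this order. For losses that are sums over single draws, the same alternative holds with an exact bound: $1+v$ becomes $(1+v)^2$, and the Hellinger loss attains it.

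## 1 Introduction

Let $\tilde q_1,\tilde q_2$ be unnormalized densities with normalizing constants $Z_1,Z_2$. Bayes factors and free energy differences are both determined by a ratio $r=Z_1/Z_2$, and Bridge sampling (Bennett, 1976; Meng and Wong, 1996) is a standard way to estimate it from draws of the two densities. Its error is large when the densities overlap poorly. One therefore first applies a bijection $T$ that moves $q_1$ towards $q_2$ and preserves $Z_1$ (Meng and Schilling, 2002; Jarzynski, 2002). This map is now often a trained Normalizing flow (Wirnsberger et al., 2020). When no available map matches the densities exactly, the training objective decides how accurate the final estimate will be.

Xing (2021) proposed training on the error itself. To first order, the RMSE is an increasing function of a weighted harmonic divergence. This divergence depends on the unknown $r$, so the $f$-GAN-Bridge estimator ($f$-GB) writes it as a maximum over a scalar $\tilde r$ and solves a min-max problem. The idealized solution is optimal within any given set of candidates. The practical algorithm adds Kullback–Leibler (KL) terms to stabilize the adversarial training, and gives up this optimality.

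It is natural to ask whether the optimality survives under ordinary training. There are two things to remove. One is the opposition between $T$ and $\tilde r$. The other is $\tilde r$ itself, whose removal would leave an expected minibatch loss of the kind used in most flow training. We show that the first removal is free, and we find the worst case cost of the second.

### 1.1 Summary of contributions

Write the first order RMSE of a candidate as $4v(T)/n$, for $n/2$ i.i.d. draws from each density. For a loss $\ell$, let $W_\ell(v)$ be the worst value of $v(\hat T)$, where $\hat T$ minimizes the expected loss and some candidate has $v(T)\le v$. The worst case is over densities, finite candidate sets and the unknown $r$. The guarantee of the idealized $f$-GB corresponds to $W(v)=v$.

Our main result is a lower bound for losses of batch size $m$. Apart from an integrability condition, the loss may be any measurable function of the draws and of the unnormalized densities at the draws. If $W_\ell$ is finite everywhere, then
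$$1+W_\ell(v)\ \ge\ \frac{(1+v)^2}{288\,m^2}\qquad\text{for all }v>0 .$$
We construct a loss with $W_\ell(v)\le v+6v(1+v)/m^2$. Among losses with finite $W_\ell$, a batch size of order $1+\sqrt v$ is therefore necessary and sufficient to stay within a constant factor of the idealized $f$-GB. For sums over single draws with finite $W_\ell$, the best possible value of $1+W_\ell(v)$ is exactly $(1+v)^2$.

In contrast, one scalar shared between minibatches restores exact optimality. This holds already for a sum over single draws, and both variables are optimized in the same direction.

Section 2 sets up the problem and discusses earlier work. Section 3 gives the objective without an adversary, and Section 4 gives the lower bounds. Section 5 constructs the matching loss, and Section 6 examines objectives in current use. Section 7 concludes. All proofs are in Appendix A.

## 2 Bridge sampling, training losses and related works

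All densities are positive on $\mathbb R^d$, for a fixed $d\ge1$. A candidate $T$ is a piecewise smooth bijection. We write $p=q_1^{(T)}$ for the density of $T(\omega)$ with $\omega\sim q_1$, and $q=q_2$. The unnormalized versions are $\tilde p=Z_1p$ and $\tilde q=Z_2q$. Thus $\tilde L=\tilde p/\tilde q=r\,p/q$ can be evaluated, while $p/q$ cannot.

For $\pi\in(0,1)$ define
$$O_\pi(T)=\int\frac{pq}{(1-\pi)p+\pi q},\qquad v_\pi(T)=\frac1{O_\pi(T)}-1 .$$
We call $O_\pi$ the overlap. The weighted harmonic divergence is $1-O_\pi$. With $s_1n$ and $s_2n$ i.i.d. draws from $p$ and $q$, the optimal Bridge estimator has asymptotic RMSE
$$RE^2(\hat r_{opt})=\frac{v_{s_2}(T)}{s_1s_2\,n}+o(1/n)\tag{1}$$
(Meng and Wong, 1996). Micaletto (2026) shows that the overlap also controls the error at finite sample sizes.

We abbreviate $O=O_{1/2}$ and $v=v_{1/2}$. By the Cauchy–Schwarz inequality,
$$v_\pi=\min_b\Big\{\pi\Big(\int\frac{b^2}p-1\Big)+(1-\pi)\Big(\int\frac{b^2}q-1\Big)\Big\},$$
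where $b$ ranges over probability densities. Both brackets are nonnegative, so
$$2\min(\pi,1-\pi)\,v\ \le\ v_\pi\ \le\ 2v .\tag{2}$$
Results for equal sample sizes therefore hold up to constants for any fixed allocation.

### 2.1 Minibatch losses

Let $\gamma$ be the standard Normal density on $\mathbb R^d$.

**Definition 2.1 (Minibatch loss).** Let $X_1,\dots,X_m\sim p$ and $Y_1,\dots,Y_m\sim q$ be independent. A *loss of batch size $m$* is a real measurable function $\ell$ of these draws and of the values of $\tilde p,\tilde q$ at them. When $\tilde q=\gamma$ and the $2m$ values of $\tilde L$ are held fixed, we require $\ell$ to be integrable in the draws with respect to $\gamma^{\otimes 2m}$. A loss is *per-sample* if $m=1$ and it is the sum of a term for $X_1$ and a term for $Y_1$.

The integrability condition is automatic if $\ell$ depends only on the values of $\tilde L$. Both KL losses, the $\alpha$-divergence losses and their linear combinations are per-sample. Averaging them over a larger batch does not change their expectation.

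The log-variance loss (Richter et al., 2020) has batch size 2. Importance weighted bounds (Burda et al., 2016), effective sample sizes and estimates of the Bridge error are losses of batch size $m$ when they are computed on one minibatch. The definition allows any optimization within the minibatch.

**Definition 2.2 (Worst case selected error).** A *problem* consists of $\tilde q_1,\tilde q_2$ and a finite set $\mathcal T$ of candidates, for each of which $E\ell$ is finite. For $v\ge0$, let $W_\ell(v)$ be the supremum of $v(\hat T)$ over all problems with $\min_{T\in\mathcal T}v(T)\le v$ and all minimizers $\hat T$ of $E\ell$ over $\mathcal T$. We say that $\ell$ *has a finite guarantee* if $W_\ell(v)<\infty$ for every $v$.

The function $W_\ell$ is nondecreasing and $W_\ell(v)\ge v$. A finite guarantee imposes no rate. A loss without one has $W_\ell(v)=\infty$ for all large $v$.

### 2.2 Related works

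With $A=\int\sqrt{pq}$, one has $A^2\le O\le A$. This comparison with the Hellinger distance goes back to Meng and Wong (1996). Xing (2021) derives upper bounds on the RMSE from the KL and Jensen–Shannon divergences, and regards them as less efficient objectives because they only bound the error. Such upper bounds do not say how much is lost, or whether a better loss exists.

Baron and Panagiotopoulos (2026) train free energy maps with the Bhattacharyya distance $-\log A$, noting that its minimizer can be found without knowing the free energy. Okada (2026) shows that the exponent $1/2$ is optimal in a different problem, the stability of moment identities for Bayes factors. Proposition 3 shows that maximizing $A$ is a minimax way to select a transformation among per-sample losses with a finite guarantee.

The closest impossibility results concern losses that see only samples. Frongillo et al. (2022), following Casalaina-Martin et al. (2017), show that on a finite space the expectation of such a loss is a polynomial in the distributions. Hence a nonpolynomial divergence is not the expectation of any such loss.

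We also use polynomial structure, but our question requires more. An expected loss only has to *rank* candidates well. It may be far from the harmonic divergence in value, and it may depend on $r$ in any way. We know of no earlier lower bound for this ranking problem.

## 3 An optimal objective without an adversary

For $\tilde r>0$ let
$$\sigma=\frac{(1-\pi)\tilde p}{(1-\pi)\tilde p+\pi\tilde r\tilde q}\in(0,1).$$
Xing (2021) solves $\min_T\max_{\tilde r}G$, where
$$G=1-\frac1\pi E_p(1-\sigma)^2-\frac1{1-\pi}E_q\sigma^2 .$$
Let $S=(1-\pi)^{-1}E_q\sigma-\pi^{-1}E_p(1-\sigma)$, the population score of the optimal Bridge estimator. We add $S$ to $1-G$ and multiply by $\tilde r$. This gives
$$F(T,\tilde r)=\tilde r\Big\{\frac1{1-\pi}E_q[\sigma(1+\sigma)]-\frac1\pi E_p[\sigma(1-\sigma)]\Big\}.\tag{3}$$

**Proposition 1 (Joint maximization finds the optimal transformation).** *For every candidate $T$ and every $\tilde r>0$,*
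$$F(T,\tilde r)=r\int\frac{pq}{(1-\pi)p+\pi q}\Big\{1-\Big(\frac{\tilde r}r-1\Big)^2\sigma^2\Big\}.\tag{4}$$

*(a) $F(T,\cdot)$ is strictly increasing on $(0,r]$ and strictly decreasing on $[r,\infty)$, with maximum $rO_\pi(T)$. For any set $\mathcal T$, a pair $(T,\tilde r)$ maximizes $F$ if and only if $\tilde r=r$ and $T$ minimizes $v_\pi$ over $\mathcal T$.*

*(b) Let the candidates $T_\phi$ be indexed by a compact subset of $\mathbb R^l$. Suppose $\tilde L_\phi(\omega)$ and $\tilde L_\phi(T_\phi(\omega))$ are continuous in $\phi$ for each $\omega$. Restrict $\tilde r$ to a compact subinterval of $(0,\infty)$ containing $r$. If $(\hat\phi,\hat r)$ maximizes the empirical version of (3) on i.i.d. draws, then $v_\pi(T_{\hat\phi})\to\inf_\phi v_\pi(T_\phi)$ almost surely as both sample sizes grow.*

*Proof.* See Appendix A.1.

With $\pi=s_2$, part (a) is the optimality property of the idealized $f$-GB. The factor $r$ in the maximum is harmless because it is the same for all candidates. Bamler et al. (2017) use a similar device for a different objective: their perturbative evidence bounds carry an exponential prefactor and are maximized jointly over a reference energy. As in their algorithm, dividing the gradient by the prefactor avoids overflow.

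**Algorithm 1 (Training without an adversary).**

1. Set $\pi=s_2$ and initialize $\phi$ and $\tilde r$.
2. Repeatedly form the empirical version $\hat F$ of (3) on a minibatch of training draws, and move $(\phi,\log\tilde r)$ in the direction $\tilde r^{-1}\nabla\hat F$.
3. Compute the optimal Bridge estimator for the final $T_\phi$ on separate draws.

Each step needs the same density evaluations as a step on $G$. The estimate $\hat F$ is unbiased for every batch size, and it is bounded for fixed $\tilde r$.

## 4 Lower bounds for losses without the scalar

We now remove $\tilde r$, so that only the transformation is carried from one minibatch to the next.

**Proposition 2 (Lower bound for batch size $m$).** *If a loss $\ell$ of batch size $m$ has a finite guarantee, then*
$$1+W_\ell(v)\ \ge\ \frac{(1+v)^2}{288\,m^2}\qquad\text{for every }v>0 .$$
*In particular, no loss of fixed batch size satisfies $W_\ell(v)\le Cv$ for a constant $C$ and all $v$.*

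*Proof.* See Appendices A.2 and A.3.

**Proposition 3 (The exact limit for per-sample losses).** *If a per-sample loss $\ell$ has a finite guarantee, then $1+W_\ell(v)\ge(1+v)^2$ for every $v>0$. The Hellinger loss $\ell=-\tilde L(X_1)^{-1/2}$ attains equality for every $v>0$.*

*Proof.* See Appendices A.2 and A.4.

Both lower bounds use only problems with two candidates, each of which is a monotone change of one coordinate of a Normal density.

The following picture motivates the proof. Suppose a candidate aligns a mode of $q_1$ of weight $x$ with a mode of $q_2$ of weight $y$, and aligns nothing else. Its overlap is $2xy/(x+y)$, which is comparable to $\min(x,y)$. A minibatch sees the alignment only when draws from both densities fall in the shared mode. For small $x,y$ this has probability about $m^2xy$. One therefore expects a loss to respond to the product of the weights and not to their minimum.

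Three things stand between this picture and a proof.

- An unbounded loss can exploit very rare draws. For example, $\tilde L(Y_1)$ is unbiased for $r$. We show that expected losses still lie in a fixed finite dimensional space of Laurent polynomials.
- The loss may behave differently at each value of $r$. We pass to a limit in which rescaling the densities acts by a power, in the spirit of the Hunt–Stein reduction to invariant procedures.
- Only the order of the expected losses is constrained. This gives a bound on a thin L-shaped region. We carry it to the diagonal with the argument behind Bernstein's theorem on separately analytic functions (Bernstein, 1912; Siciak, 1969).

## 5 Example 1: A loss that attains the lower bound

Label the draws $X_0,\dots,X_{m-1}\sim p$ and $Y_0,\dots,Y_{m-1}\sim q$, and put
$$A_j=\frac{\tilde L(Y_j)}{\tilde L(Y_j)+\tilde L(X_0)},\qquad B_j=\frac{\tilde L(X_0)}{\tilde L(X_j)+\tilde L(X_0)} .$$
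These quantities do not depend on $r$. For $j\ge1$, let $a,b$ be their means given $X_0$. Then $a/(a+b)$ equals $q/(p+q)$ at $X_0$, and the overlap is the mean of $2a/(a+b)$. Ratios of this form underlie the two-coin algorithm of Gonçalves et al. (2017).

To use a fixed number of draws, we replace $1/(a+b)$ by a polynomial. Let $U_{m-1}$ be the Chebyshev polynomial of the second kind, and define
$$R(t)=\frac{1-t}{m^2}\,U_{m-1}\big(\sqrt{1-t}\big)^2,\qquad \frac{1-R(t)}t=\sum_{i=0}^{m-1}c_it^i .$$
Here $R$ is a polynomial of degree $m$ with $R(0)=1$. The loss is
$$\ell_m=-2A_0\sum_{i=0}^{m-1}c_i\prod_{j=1}^i(A_j+B_j).\tag{5}$$

**Proposition 4 (Matching upper bound).** *For all $m\ge1$ and $v\ge0$,*
$$W_{\ell_m}(v)\le v+\frac{6v(1+v)}{m^2}.$$

*Proof.* See Appendix A.5.

Together with $W_\ell(v)\ge v$, Propositions 2 and 4 show that the best $W_\ell(v)$ among losses with a finite guarantee is of order $v+v^2/m^2$, with absolute constants. Letting $v\to\infty$ in Proposition 2 gives a statement about all losses of batch size $m$:
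$$\frac1{288\,m^2}\ \le\ \inf_\ell\ \sup_{v>0}\ \frac{W_\ell(v)-v}{v(1+v)}\ \le\ \frac6{m^2}.$$
By Proposition 3, the same infimum over all per-sample losses equals 1.

## 6 Example 2: Objectives in current use

After maximizing over $\tilde r$, the population version of the practical objective of Xing (2021), with equal allocation, is
$$-\log O+\lambda_1KL(p,q)+\lambda_2KL(q,p)\tag{6}$$
up to an additive constant. Definition 2.2 applies with (6) in place of $E\ell$.

**Proposition 5 (Worst cases of common objectives).** *Let $v>0$.*

*(a) $W(v)=\infty$ for either KL loss, for their sum, for the variance of $\log\tilde L$ under $p$ or $q$, and for (6) whenever $\lambda_1,\lambda_2\ge0$ are not both zero.*

*(b) Let $\ell=\sup_{\tilde r}\hat G$, where $\hat G$ is the empirical version of $G$ with $\pi=1/2$ on one minibatch of size $m$. Then $1+W_\ell(v)\ge(1+v)^2/(2m)$.*

*Proof.* See Appendix A.6.

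By (a), arbitrarily small KL terms remove the worst case guarantee of $f$-GB. By (b), solving for $\tilde r$ afresh on each minibatch needs a batch size of order at least $v$ to stay within a constant factor of the optimum. The scalar in (3) avoids this cost because it is shared between minibatches.

## 7 Conclusion

The population optimality of $f$-GB does not depend on adversarial training, since the joint maximum of (3) has the same property. It does depend on going beyond the expectation of a fixed minibatch loss. Among such losses with a finite guarantee, the best worst case error has order $v+v^2/m^2$, and the Hellinger loss is exactly optimal in the per-sample class.

### 7.1 Limitations and future works

Apart from Proposition 1(b), the results concern population objectives and the first order error (1). We have not run experiments. The objective (3) may still have weak gradients when the overlap is small. The coefficients in (5) grow quickly with $m$, so we offer that loss as a proof of sharpness and not as a practical method.

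The lower bounds are worst case statements in which $r$ ranges over $(0,\infty)$. They do not cover losses that inspect the map itself or evaluate the densities at further points. They also leave open whether a loss can be tuned to do better at one known value of $v$, at the price of an infinite worst case at larger values. The best constant for general $m$ remains to be found.

---

## SUPPLEMENTARY MATERIAL

## A Proofs

### A.1 Proof of Proposition 1

Put $P=(1-\pi)p$, $Q=\pi q$ and $\rho=\tilde r/r$, so that $\sigma=P/(P+\rho Q)$. Then
$$P(1-\sigma)=\rho Q\sigma=\frac{PQ}{P+Q}\{1+(\rho-1)\sigma\}.$$
It follows that
$$\rho\{Q\sigma(1+\sigma)-P\sigma(1-\sigma)\}=\rho Q\sigma\{1-(\rho-1)\sigma\}=\frac{PQ}{P+Q}\{1-(\rho-1)^2\sigma^2\}.$$
Integrating and multiplying by $r/\{\pi(1-\pi)\}$ gives (4). The function $\rho\mapsto(\rho-1)\sigma$ vanishes at 1 and has derivative $P(P+Q)/(P+\rho Q)^2>0$. This proves (a).

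For (b), the integrands in (3) are uniformly bounded and continuous on the compact parameter set. By the uniform law of large numbers (Jennrich, 1969, Theorem 2), $\Delta=\sup|\hat F-F|\to0$ almost surely. By (a),
$$rO_\pi(T_{\hat\phi})\ge F(T_{\hat\phi},\hat r)\ge r\sup_\phi O_\pi(T_\phi)-2\Delta .\qquad\square$$

### A.2 Reduction to Laurent polynomials

For the lower bounds in A.2–A.4, $\ell$ has batch size $m$ and a finite guarantee. Fix $v>0$ and put
$$\eta=\frac1{1+v},\qquad \eta'=\frac1{1+W_\ell(v)},\qquad\text{so that } 0<\eta'\le\eta<1 .$$

**Step candidates.** Take $\tilde q_1=r\gamma$ and $\tilde q_2=\gamma$. Let $h$ be a positive step function on $[0,1)$ with integral 1, let $H(t)=\int_0^th$, and let $\Phi$ be the Normal distribution function. The *step candidate* $T_h$ applies $\Phi^{-1}\circ H^{-1}\circ\Phi$ to the first coordinate $\omega^{(1)}$. It gives $p/q=h(\Phi(\omega^{(1)}))$.

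For a step candidate let $J_r(T)=-E\ell$, which is finite by Definition 2.1. Applying Definition 2.2 to the set $\{T,T'\}$ shows that
$$v(T')>W_\ell(v(T))\quad\Longrightarrow\quad J_r(T')<J_r(T)\ \text{ for every } r.\tag{7}$$
With $T$ ranging over step candidates, define
$$b(r)=\inf_TJ_r(T)\in[-\infty,\infty),\qquad b_\epsilon(r)=\sup\{J_r(T):O(T)<\epsilon\}.$$
Step candidates of arbitrarily small overlap exist. By (7), each step candidate is strictly preferred to all those of sufficiently small overlap, and each one with $O\ge\eta$ is preferred to all those with $O<\eta'$. Hence
$$\lim_{\epsilon\to0}b_\epsilon(r)=b(r),\qquad b(r)<b_{\eta'}(r)<\infty .\tag{8}$$

**Averaging out the positions.** A *finite law* $\Lambda$ is a finite list of positive pairs $(x_i,y_i)$ with $\sum x_i=\sum y_i=1$. Its overlap is $O(\Lambda)=\sum2x_iy_i/(x_i+y_i)$, and its *levels* are $\tau_i=rx_i/y_i$.

Since $\tilde q=\gamma$, the loss is a function of the draws and of the values $u_1,\dots,u_{2m}$ of $\tilde L$. Let $g(u_1,\dots,u_{2m})$ be minus its integral over the draws with respect to $\gamma^{\otimes2m}$. Set
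$$\bar J_r(\Lambda)=\sum_{i_1,\dots,i_{2m}}g(\tau_{i_1},\dots,\tau_{i_{2m}})\prod_{j\le m}x_{i_j}\prod_{j>m}y_{i_j}.\tag{9}$$

Let $h$ equal $x_i/y_i$ on an interval $I_i$ of length $y_i$, and let $h_N(t)=h(Nt\bmod1)$. Every $T_{h_N}$ has overlap $O(\Lambda)$. As $N\to\infty$, the function
$$\prod_{j=1}^{2m}\mathbf 1\{N\Phi(\omega_j^{(1)})\bmod1\in I_{i_j}\}$$
converges weak-$*$ in $L^\infty(\gamma^{\otimes2m})$ to the constant $\prod_jy_{i_j}$. This is clear when it is tested against indicators of boxes, and these span a dense subspace of $L^1$. Splitting $E\ell$ according to the indices $i_j$ now gives $J_r(T_{h_N})\to\bar J_r(\Lambda)$. Therefore
$$\begin{aligned}
&\bar J_r(\Lambda)\ge b(r)&&\text{always},\\
&\bar J_r(\Lambda)\le b_\epsilon(r)&&\text{if }O(\Lambda)<\epsilon,\\
&\bar J_r(\Lambda)\ge b_{\eta'}(r)&&\text{if }O(\Lambda)\ge\eta .
\end{aligned}\tag{10}$$
The last line holds for every choice of $v$. In particular, for fixed $r$, $\bar J_r$ is bounded below on finite laws whose overlap is bounded away from zero.

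**Three levels.** Fix $\tau>0$ and $(x,y)\in(0,1)^2$, and put $r=\tau y/x$. Let $\Lambda_M$ consist of $(x,y)$, $(x_+,y_+)$ and $(x_-,y_-)$, where
$$x_+=\frac{(1-x)-(1-y)/(rM)}{1-M^{-2}},\qquad y_-=\frac{(1-y)-r(1-x)/M}{1-M^{-2}},\qquad y_+=\frac{rx_+}M,\qquad x_-=\frac{y_-}{rM}.\tag{11}$$
Then $x_++x_-=1-x$ and $y_++y_-=1-y$. For large $M$, $\Lambda_M$ is thus a finite law with levels $\tau,M,1/M$. Its overlap exceeds
$$O(x,y):=\frac{2xy}{x+y}$$
and tends to $O(x,y)$ as $M\to\infty$.

Let $\mathcal V$ be the span of the monomials $x^iy^j$ with $|i|,|j|\le m$ and $i+j\ge0$. Let $\mathcal V_+$ be the span of those with $i+j\ge1$.

For fixed $\tau$ and $M$, the levels do not depend on $(x,y)$. The masses $x,x_\pm$ lie in the span of $1,x,x/y$, and the masses $y,y_\pm$ lie in the span of $1,y,y/x$. By (9), $\bar J_r(\Lambda_M)=P_{\tau,M}(x,y)$ for some $P_{\tau,M}\in\mathcal V$.

**Lemma 6.** *The function $b$ is finite, so $c(r):=b_{\eta'}(r)-b(r)\in(0,\infty)$. For each $\tau$, the family $P_{\tau,M}$ is bounded in $\mathcal V$ as $M\to\infty$. Every subsequential limit has the form $b(\tau y/x)+Q_\tau(x,y)$ with $Q_\tau\in\mathcal V_+$, and on $(0,1)^2$,*
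$$Q_\tau\ge0,\qquad Q_\tau\le c(\tau y/x)\ \text{ if }O(x,y)<\eta',\qquad Q_\tau\ge c(\tau y/x)\ \text{ if }O(x,y)\ge\eta .\tag{12}$$

*Proof.* At each point of the open set $\{O(x,y)<\eta'\}$, the values $P_{\tau,M}(x,y)$ stay bounded as $M\to\infty$, by (10) and the remark following it. Finitely many such points determine an element of $\mathcal V$, so the family is bounded.

Let $P_\tau$ be a subsequential limit. Write $P_\tau=P_\tau^0+Q_\tau$, where $P_\tau^0$ collects the monomials with $i+j=0$. Replacing $(x,y)$ by $(sx,sy)$ leaves $r$ unchanged. For each $\epsilon>0$ and all small $s$, (10) gives
$$b(r)\le P_\tau(sx,sy)\le b_\epsilon(r).$$
Let $s\to0$ and then $\epsilon\to0$. By (8), $P^0_\tau(x,y)=b(r)$, which is therefore finite. The inequalities (12) follow from (10). $\square$

### A.3 Proof of Proposition 2

Fix one limit $Q_\tau$ for each $\tau$. The first lemma replaces the arbitrary function $c$ by a power.

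**Lemma 7.** *There are $P\in\mathcal V_+$ and $\lambda\in\mathbb R$ such that $P(\eta,\eta)\ge1$ and*
$$0\le(x/y)^\lambda P(x,y)\le1\qquad\text{whenever }(x,y)\in(0,1)^2\text{ and }O(x,y)<\eta' .$$

*Proof.* Put $\psi(\theta)=\log c(e^\theta)$. We first show that $\psi$ has at most linear growth from above.

Choose $\kappa>0$ with $\eta e^{(m+1)\kappa}<1$. Consider the grid of points $(s,se^{i\kappa})$, where $i=-m,\dots,m$ and $s$ takes $2m+1$ distinct values in $(0,\eta'/2)$. The grid lies in $\{O(x,y)<\eta'\}$. It determines an element of $\mathcal V$, because for $Q\in\mathcal V$ the function $t^mQ(s,st)$ is a polynomial of degree at most $2m$ in each variable.

For $|u|\le(m+1)\kappa$, take the point with $\min(x,y)=\eta$ and $y/x=e^u$. These points form a compact subset of $(0,1)^2$ on which $O(x,y)\ge\eta$. On this subset, any $Q\in\mathcal V$ is bounded by a constant times its largest absolute value on the grid. Applying this to $Q_{e^\theta}$ and using (12) gives
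$$\sup_{|u|\le(m+1)\kappa}\psi(\theta+u)\le K+\max_{|i|\le m}\psi(\theta+i\kappa),$$
with $K$ independent of $\theta$. Hence $D_n=\sup_{|u|\le m\kappa}\psi(n\kappa+u)$ is finite for every integer $n$, and $D_{n\pm1}\le K+D_n$. So $\psi(\theta)\le K'(1+|\theta|)$ for some $K'$.

For $0<\epsilon<1$, choose $\theta_\epsilon$ at which $\psi(\theta)-\epsilon\theta^2$ is within $\epsilon$ of its supremum. Comparison with $\theta=0$ gives
$$\epsilon\theta_\epsilon^2\le K'(1+|\theta_\epsilon|)-\psi(0)+1 .$$
Thus $\lambda_\epsilon=2\epsilon\theta_\epsilon$ is bounded. The choice of $\theta_\epsilon$ also gives, for all $u$,
$$\psi(\theta_\epsilon+u)-\psi(\theta_\epsilon)\le\lambda_\epsilon u+\epsilon u^2+\epsilon .$$

Let $P_\epsilon=Q_{\tau}/c(\tau)$ with $\tau=e^{\theta_\epsilon}$. By (12), $P_\epsilon(\eta,\eta)\ge1$, and on $\{O(x,y)<\eta'\}$,
$$0\le P_\epsilon(x,y)\le(y/x)^{\lambda_\epsilon}\exp\{\epsilon\log^2(y/x)+\epsilon\}.$$
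So $P_\epsilon$ is bounded on the grid, and hence in $\mathcal V_+$. Let $(P,\lambda)$ be a subsequential limit of $(P_\epsilon,\lambda_\epsilon)$ as $\epsilon\to0$. $\square$

The second lemma is a quantitative form of Bernstein's argument. For $0<\delta<1$ let
$$\mathcal L_\delta=\{(x,y)\in[0,1]^2:\min(x,y)\le\delta\}.$$

**Lemma 8.** *Let $f$ be a polynomial of degree at most $n_1$ in $x$ and $n_2$ in $y$, with $|f|\le1$ on $\mathcal L_\delta$. For $s_0>0$ and all complex $s$ with $|s|\le s_0$,*
$$|f(s,s)|\le4(n_1+1)(n_2+1)\exp\Big\{(n_1+n_2)\frac{\delta+2s_0}{\sqrt\delta}\Big\}.$$

*Proof.* For $a>0$ and $z\in\mathbb C$, write $z=a(w+2+w^{-1})/4$ with $|w|\ge1$, and set $w_a(z)=|w|$. Then
$$w_a+w_a^{-1}=\frac{2(|z|+|z-a|)}a\le2+\frac{4|z|}a .$$
Since $w+w^{-1}-2\ge\log^2w$ for real $w\ge1$, this gives $\log w_a(z)\le2\sqrt{|z|/a}$.

We use two classical facts about polynomials in one variable (Bernstein, 1912; see also Trefethen, 2013).

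- A polynomial of degree $n$ that is bounded by 1 on $[0,a]$ is bounded by $w_a(z)^n$ at $z$.
- If a polynomial is bounded by $C$ on the ellipse $\{w_a=\varrho\}$, its $i$th Chebyshev coefficient on $[0,a]$ is at most $2C\varrho^{-i}$ in modulus. This includes the case $\varrho=1$.

Define $\varrho>1$ by $\varrho+\varrho^{-1}=2+4s_0/\delta$, and let $\zeta=(\delta+2s_0)/\sqrt\delta$. On the ellipse $\{w_\delta=\varrho^2\}$ we have
$$|z|\le\delta(\varrho+\varrho^{-1})^2/4=\zeta^2 .$$
For $y\in[0,\delta]$, the first fact with $a=1$ gives $|f(z,y)|\le e^{2n_1\zeta}$ on this ellipse.

Expand $f=\sum a_{ij}C_i(x)C_j(y)$, where $C_i$ is the $i$th Chebyshev polynomial on $[0,\delta]$. The second fact, applied in $x$ and then in $y$, gives $|a_{ij}|\le4e^{2n_1\zeta}\varrho^{-2i}$. By symmetry, $|a_{ij}|\le4e^{2n_2\zeta}\varrho^{-2j}$. The geometric mean of the two bounds is
$$|a_{ij}|\le4e^{(n_1+n_2)\zeta}\varrho^{-i-j}.$$
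If $|s|\le s_0$, then $w_\delta(s)\le\varrho$, so $|C_i(s)|\le\varrho^i$. Summing over $i,j$ proves the lemma. $\square$

*Proof of Proposition 2.* Take $P,\lambda$ from Lemma 7 and let $\delta=\eta'/2$. Since $O(x,y)<2\min(x,y)$, we have $0\le(x/y)^\lambda P\le1$ on $\mathcal L_\delta\cap(0,1)^2$.

Write $P=x^{i_0}y^{j_0}P_0$, where $P_0$ is a polynomial divisible by neither $x$ nor $y$. Let one variable tend to zero with the other fixed at a generic value. Boundedness forces $-i_0\le\lambda\le j_0$.

For an integer $k\ge1$ put $\lambda_k=\lfloor k\lambda\rfloor/k$, which lies in $[-i_0,j_0]\subseteq[-m,m]$. Then
$$f_k=\{(x/y)^{\lambda_k}P\}^k$$
is a polynomial of degree at most $k(m+\lambda_k)$ in $x$ and $k(m-\lambda_k)$ in $y$.

Let $\mu_k=\sup_{\mathcal L_\delta}|f_k|^{1/k}$. We claim that $\limsup_k\mu_k\le1$. If $\lambda$ is an integer, then $\lambda_k=\lambda$ and the claim is immediate. Otherwise $i_0+\lambda$ and $j_0-\lambda$ are both positive. In that case $x^{i_0+\lambda_k}y^{j_0-\lambda_k}P_0$ converges uniformly on $[0,1]^2$ to $x^{i_0+\lambda}y^{j_0-\lambda}P_0$, and the claim follows.

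Because $P\in\mathcal V_+$, the polynomial $f_k(s,s)=P(s,s)^k$ vanishes to order at least $k$ at zero. Apply the maximum principle to $f_k(s,s)/s^k$ on the disc $|s|\le e\eta$, and then Lemma 8 with $s_0=e\eta$. This gives
$$1\le f_k(\eta,\eta)\le e^{-k}\mu_k^k\cdot4(2mk+1)^2\exp\Big\{2mk\,\frac{\delta+2e\eta}{\sqrt\delta}\Big\}.$$
Taking $k$th roots and letting $k\to\infty$ yields $\sqrt\delta\le2m(\delta+2e\eta)$. Since $\delta\le\eta/2$ and $\tfrac12+2e<6$, we get $\sqrt\delta\le12m\eta$. Hence $\eta'=2\delta\le288m^2\eta^2$, which is the stated inequality.

A loss with $W_\ell(v)\le Cv$ for all $v$ would have a finite guarantee, and would violate this inequality for large $v$. $\square$

### A.4 Proof of Proposition 3

For a per-sample loss, (9) takes the form
$$\bar J_r(\Lambda)=\sum_i\{g_1(\tau_i)x_i+g_2(\tau_i)y_i\}.$$
By (11), with $r=\tau y/x$,
$$P_{\tau,M}=g_1(\tau)x+g_2(\tau)y+(1-x)(d_1+d_2r)+(1-y)(d_3+d_4/r),$$
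where $d_1,\dots,d_4$ depend only on $M$.

The functions $1-x$, $r(1-x)$, $1-y$ and $(1-y)/r$ are linearly independent in $\mathcal V$. By Lemma 6 with $\tau=1$, the four coefficients therefore converge along a subsequence, and we keep their names for the limits. Along this subsequence $P_{\tau,M}$ converges for every $\tau$. Lemma 6 then gives
$$b(r)=d_1+d_2r+d_3+d_4/r,\qquad Q_\tau=\alpha(\tau)x+\beta(\tau)y,$$
where
$$\alpha(\tau)=g_1(\tau)-d_1-d_4/\tau,\qquad\beta(\tau)=g_2(\tau)-d_3-d_2\tau .$$
By (12), $\alpha,\beta\ge0$ and $0<c(r)\le\eta\{\alpha(r)+\beta(r)\}$.

Every finite law satisfies $\sum x_i/\tau_i=1/r$ and $\sum y_i\tau_i=r$. Consequently
$$\bar J_r(\Lambda)-b(r)=\sum_i\{\alpha(\tau_i)x_i+\beta(\tau_i)y_i\}.\tag{13}$$

Take any $K>1$ with $4K/(1+K)^2<\eta'$. The finite law with pairs $(K,1)/(1+K)$ and $(1,K)/(1+K)$ has overlap $4K/(1+K)^2$ and levels $rK$ and $r/K$. For integers $n$, write $\alpha_n=\alpha(K^n)$ and $\beta_n=\beta(K^n)$, and set
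$$t_n=\alpha_n+\beta_n>0,\qquad u_n=K\alpha_n+\beta_n,\qquad w_n=\alpha_n+K\beta_n .$$
Both $u_n$ and $w_n$ lie in $[t_n,Kt_n]$, and $u_nw_n\ge Kt_n^2$. Applying (10) and (13) to this law with $r=K^n$ gives
$$u_{n+1}+w_{n-1}\le(1+K)\,c(K^n)\le\eta(1+K)t_n .\tag{14}$$

Let $\xi=\eta^2(1+K)^2/(4K)$. By (14) and the arithmetic-geometric mean inequality,
$$u_{n+1}w_{n-1}\le\tfrac14\eta^2(1+K)^2t_n^2\le\xi\,u_nw_n .$$
So $z_n=u_n/w_{n-1}$ satisfies $z_{n+1}\le\xi z_n$. On the other hand, (14) gives $w_{n-1}\le(1+K)u_n$, so $z_n\ge1/(1+K)$ for all $n$.

This forces $\xi\ge1$, that is, $4K/(1+K)^2\le\eta^2$. Letting $4K/(1+K)^2$ increase to $\eta'$ yields $\eta'\le\eta^2$, which is the lower bound.

The Hellinger loss has expectation $-r^{-1/2}A(T)$, where $A(T)=\int\sqrt{pq}$. The Cauchy–Schwarz inequality gives $A^2\le O$, and the inequality between harmonic and geometric means gives $O\le A$. If $\hat T$ maximizes $A$, then for every candidate $T$,
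$$O(\hat T)\ge A(\hat T)^2\ge A(T)^2\ge O(T)^2 .$$
Hence $1+W_\ell(v)\le(1+v)^2$. In particular this loss has a finite guarantee, so equality holds. $\square$

### A.5 Proof of Proposition 4

Fix a candidate $T$. Condition on $X_0$ and put $u=p(X_0)/q(X_0)$. Each $A_j$ has conditional mean $a=\int pq/(p+uq)$, and each $B_j$ with $j\ge1$ has conditional mean $ua$. The sum of these means is
$$t=(1+u)a=O_\pi(T),\qquad\pi=\frac u{1+u}.$$
The factors in each term of (5) are conditionally independent, so
$$-E\ell_m=E\Big[2a\,\frac{1-R(t)}t\Big]=E\Big[\frac2{1+u}\{1-R(t)\}\Big].\tag{15}$$
Note also that $E[2/(1+u)]=O(T)$.

We have $1/\sin^2z\ge1/z^2+1/3$ for all $z>0$. For $z<\pi$ this follows from the Laurent series, whose coefficients are nonnegative. For $z\ge\pi$ the right side is below 1. Here $\pi$ denotes the usual constant.

If $t<1$, write $t=\sin^2\vartheta$ with $\vartheta$ acute. Then
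$$\frac1{R(t)}=\frac{m^2\tan^2\vartheta}{\sin^2m\vartheta}\ge1+\frac{m^2\tan^2\vartheta}3 .$$
By (2), $\cot^2\vartheta=1/t-1\le2v(T)$. Therefore
$$\frac1{1+6v(T)/m^2}\le1-R(t)\le1 ,$$
and this also holds at $t=1$, where $R=0$. Substituting into (15),
$$\frac{O(T)}{1+6v(T)/m^2}\le-E\ell_m\le O(T).$$

Apply the upper bound to a minimizer $\hat T$ of $E\ell_m$, and the lower bound to a candidate with $v(T)\le v$. This gives $1+v(\hat T)\le(1+v)(1+6v/m^2)$. $\square$

### A.6 Proof of Proposition 5

Let $\eta=1/(1+v)$ and $r=1$. We use step candidates that realize the laws $\Lambda_M$ of (11), with $\tau=x/y$.

(a) Take $x=y=\eta$, so that $v(T)\le v$. As $M\to\infty$, both KL divergences and both variances of $\log\tilde L$ tend to infinity. Each listed objective is finite at any fixed step candidate $T'$. It therefore prefers $T'$ once $M$ is large, and $v(T')$ can be arbitrarily large.

(b) We have
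$$1-\ell=\inf_{\tilde r}\frac2m\Big\{\sum_j(1-\sigma(X_j))^2+\sum_j\sigma(Y_j)^2\Big\}\in[0,2].$$
Let $N_1\sim\mathrm{Bin}(m,x)$ and $N_2\sim\mathrm{Bin}(m,y)$ count the draws at level $\tau$. With probability tending to 1 as $M\to\infty$, all other $X_j$ are at level $M$ and all other $Y_j$ are at level $1/M$. Their terms are nonnegative and tend to zero for each fixed $\tilde r$. Hence
$$E(1-\ell)\ \longrightarrow\ E\inf_{0<\sigma<1}\frac2m\{N_1(1-\sigma)^2+N_2\sigma^2\}=E\,\frac{2N_1N_2}{m(N_1+N_2)},$$
where $0/0=0$.

At $x=y=\eta$ this limit is at most $E(N_1N_2)/m=m\eta^2$. As $x\to1$ with $y$ fixed, it tends to $E\{2N_2/(m+N_2)\}\ge y$. So if $m\eta^2<y<1$, a candidate of the second kind is preferred for $x$ near 1 and $M$ large, although its overlap is below $2y$. Letting $y$ decrease to $m\eta^2$ gives $1+W_\ell(v)\ge1/(2m\eta^2)$. If $m\eta^2\ge1$, this bound is trivial. $\square$
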